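# Deciding When Two Extended Factor Graphs Describe the Same Positive Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Extended factor graphs record how each conditional distribution in a model factorizes. Two of them can therefore have the same conditional independencies and still describe different distributions. We determine exactly when they describe the same ones, for strictly positive distributions on finite state spaces, with no hidden variables and with acyclically ordered blocks. Two graphs agree for every choice of state spaces if and only if a simple merging rule reduces them to the same graph. We also characterize inclusion between models. Both tests take polynomial time. When every conditional has an unrestricted normalization function, the tests remain exact for each fixed choice of state spaces, almost every distribution determines its reduced graph, and nested models are linked by adding one interaction at a time. Without that proviso, inclusion for binary variables is coNP-hard. As an application, two fully observed sigmoid belief networks are equivalent exactly when they are Markov equivalent and agree on the parents of every variable with three or more parents.*

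## 1 INTRODUCTION

Frey (2003) extended factor graphs with directed edges and a local normalization condition. One notation then covers Bayesian networks (BNs), Markov random fields and chain graphs, and it can also display the factorization of a conditional distribution. This raises a basic question. How much of the extra detail belongs to the distribution, and how much only to the drawing? The answer sets the limit on what can be learned about such a graph from observations, including the directions of its edges.

For the older graphs the answer is classical. Two BNs are equivalent when they have the same skeleton and v-structures (Verma and Pearl 1990), and almost every discrete distribution determines its equivalence class (Meek 1995). Inclusion is generated by edge additions and equivalence-preserving reversals (Chickering 2002). For chain graphs, equivalence and inclusion were characterized by Frydenberg (1990) and by Peña, Sonntag and Nielsen (2014).

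These results rest on conditional independence, which cannot settle the question for factor graphs. A fully connected sigmoid belief network (Neal 1992) implies no independencies at all. Yet we will see that, of the $n!$ orderings of its $n\ge3$ variables, only six give the same model.

Models with factorized conditionals go back at least to Goodman (1973). The closest earlier result is due to Asmussen and Edwards (1983), who determined when such a model coincides with an undirected log-linear model. Javidian et al. (2018) study the Markov properties of a related hypergraph notation. Heckerman (1998) notes that Markov equivalent networks with generalized linear conditionals can differ as models, and Janzing, Sun and Schölkopf (2009) use pairwise conditionals to infer causal directions. Mishra and Mitra (2026) identify directions in linear models that mix ordinal and exponential-family variables with at least three values. To our knowledge, no general criterion was known.

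We give one for equivalence and one for inclusion, for positive discrete distributions and acyclically ordered blocks. The main tool is a sound and complete rule for reading off the *factorization* of every marginal and conditional distribution. It plays the role that d-separation plays for BNs.

The next section defines the models and the operations on them. Section 3 proves the rule, and Section 4 uses it to compare graphs. Section 5 extends the Verma–Pearl theorem to BNs with factorized conditionals.

## 2 EXTENDED FACTOR GRAPHS AS MODELS

Throughout, $V$ is a finite set of variables, each with a finite state space of size at least two. All distributions and factors are strictly positive. We write $P_S$ for the marginal of $P$ on $S$.

Two examples from Frey (2003) show what the definition must cover. In
$$P(z|x,y)=f(x,z)\,g(y,z)\,n(x,y),$$
we may choose $f$ and $g$ at will, and $n$ restores normalization. In the mixture-of-experts form $P(z|m,c_0,c_1)=f(m,c_0,z)\,g(m,c_1,z)$ there is no such $n$, so normalization constrains $f$ and $g$.

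### 2.1 Blocks, Faces and Terms

A *complex* is a family of sets, called *faces*, that is closed under taking subsets. A function *factorizes over* a complex if it is a product of functions that each depend only on one face. Two variables are *adjacent* if they share a face.

**Graphs.** An extended factor graph $G$ is a partition of $V$ into *blocks*. Each block $K$ has a parent set $\mathrm{pa}(K)\subseteq V\setminus K$ and a complex $\Gamma_K$ on $K\cup\mathrm{pa}(K)$ containing all singletons. We require that:

- $K$ induces a connected graph in $\Gamma_K$;
- every parent is adjacent in $\Gamma_K$ to some variable of $K$;
- the blocks can be ordered so that all parents lie in earlier blocks.

Orderings of blocks are always of this kind. In Frey's pictures, a block is a set of variables linked by the outgoing or undirected edges of function nodes. The scopes of those functions and of the block's normalization functions generate $\Gamma_K$. The third requirement is the acyclicity condition of chain graphs. For algorithms, complexes are given by lists of generators.

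**Models.** The model $M(G)$ consists of all distributions
$$P(x)=\prod_K q_K(x_K\mid x_{\mathrm{pa}(K)})$$
in which each $q_K$ is a conditional distribution that factorizes over $\Gamma_K$.

We call $G$ *free* if $\mathrm{pa}(K)\in\Gamma_K$ for every block. The functions that meet their block can then be chosen arbitrarily, and the normalization function is determined by them. "Almost every $P\in M(G)$" refers to Lebesgue measure on the values of the chosen functions. BNs, undirected factor graphs, chain graphs and sigmoid belief networks are free. The mixture-of-experts graph is not.

**Terms.** A face $A\in\Gamma_K$ that meets $K$ is a *term* of $G$. Its *owner* is $K$ and its *head* is $A\cap K$. The owner is unique, because it is the last block that meets $A$. For an ordinary BN, the terms are the sets marked by the characteristic imset (Hemmecke, Lindner and Studený 2012).

### 2.2 Relaxing, Merging and Splitting

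We call $H$ a *relaxation* of $G$ if every block $K$ of $G$ lies in a block $L$ of $H$ with $\Gamma_K\subseteq\Gamma_L$. Multiplying the conditionals inside each $L$ shows that $M(G)\subseteq M(H)$.

Some relaxations change nothing. If $x$ and $y$ in the first example have an arbitrary joint distribution, that distribution absorbs $n(x,y)$. The model is then the undirected one with three pairwise functions.

In general, call a block $K$ *loose* if $\mathrm{pa}(K)\in\Gamma_K$ and $\mathrm{pa}(K)$ is a term. Let $J$ be the owner of that term. *Merging* $K$ replaces $J$ and $K$ by the block $J\cup K$, with parents $\mathrm{pa}(J)$ and complex $\Gamma_J\cup\Gamma_K$. The result is acyclic because $\mathrm{pa}(K)\subseteq J\cup\mathrm{pa}(J)$. *Splitting* is the inverse operation. Merging extends the feasible merging of chain components (Studený, Roverato and Štěpánová 2009).

**Lemma 1.** *Merging preserves the model and the set of terms. Merging until no loose block remains gives a graph $\mathrm{red}(G)$ that does not depend on the order of the merges.*

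*Proof.* A merge is a relaxation. Conversely, write the conditional of $J\cup K$ as $ab$, with $a$ factorizing over $\Gamma_J$ and $b$ over $\Gamma_K$. Then $Z=\sum_{x_K}b$ depends only on $\mathrm{pa}(K)$, which is a face of both complexes. So we can take $q_K=b/Z$ and $q_J=aZ$.

Every face of $\Gamma_K$ that avoids $K$ already lies in $\Gamma_J$. Hence the terms are unchanged, $J\cup K$ is loose exactly when $J$ was, and the looseness of other blocks is unaffected. Link each loose block of $G$ to the owner of its parent set. In any order, the merges unite exactly the trees of this forest. ∎

## 3 ASCERTAINING FACTORIZATION

Consider the fully connected sigmoid network on $a,b,c,d$, in that order. Its function nodes are pairwise, apart from the normalization function of $d$, which has scope $\{a,b,c\}$. That function disappears when $d$ is summed out. Summing out $a$ instead creates a function of $b,c,d$. We now show that this kind of bookkeeping is exact: no other cancellation holds throughout a model.

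### 3.1 The Rule

For nonempty $A$, an *$A$-contrast* is a function on configurations of the form
$$m=\bigotimes_{v\in A}(\delta_{a_v}-\delta_{b_v})\otimes\bigotimes_{v\notin A}\delta_{c_v},\qquad a_v\ne b_v.$$
Write $\langle m,h\rangle=\sum_x m(x)h(x)$. We call $A$ an *interaction* of a positive function $\phi$ if $\langle m,\log\phi\rangle\neq0$ for some $A$-contrast $m$. Nonempty subsets of interactions are interactions. By Möbius inversion, $\phi$ factorizes over a complex exactly when all its interactions are faces.

Let $\mathrm{An}(S)$ be the smallest union of blocks that contains $S$ and the parents of each of its blocks. Let $\Sigma(S)$ be the union of the complexes of these blocks. A *hidden component* of $S$ is a connected component $U$ of $\mathrm{An}(S)\setminus S$ in $\Sigma(S)$. Its boundary $\partial U$ is the set of variables in $S$ adjacent to $U$.

**Marginals.** Let $\Lambda(S)$ be the complex generated by the faces of $\Sigma(S)$ inside $S$ and by the boundaries of the hidden components. The blocks outside $\mathrm{An}(S)$ sum to one. So, with $f$ ranging over the functions of the blocks in $\mathrm{An}(S)$,
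$$P_S=\prod_{f\text{ inside }S}f\;\cdot\;\prod_U Y_U(x_{\partial U}),\qquad Y_U=\sum_{x_U}\ \prod_{f\text{ meeting }U}f. \tag{1}$$
Thus $P_S$ factorizes over $\Lambda(S)$.

**Conditionals.** Fix $E\subsetneq S$, and call a block *new* if it lies in $\mathrm{An}(S)\setminus\mathrm{An}(E)$. Let $\Lambda(S|E)$ be the complex generated by:

- **(C1)** the faces of $\Lambda(S)$ that meet $S\setminus E$;
- **(C2)** the faces of new blocks that lie inside $E$;
- **(C3)** the boundaries of the hidden components of $E$ that meet $S$.

In particular, $\Lambda(S|\emptyset)=\Lambda(S)$. We call $P\in M(G)$ *faithful* to $G$ if, for all $E\subsetneq S$, the interactions of $P(x_{S\setminus E}|x_E)$ are exactly the nonempty faces of $\Lambda(S|E)$.

**Theorem 1.**

1. *For every $P\in M(G)$, the conditional $P(x_{S\setminus E}|x_E)$ factorizes over $\Lambda(S|E)$.*
2. *If $G$ is free, then for any state spaces almost every $P\in M(G)$ is faithful.*
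3. *Every $G$ has a faithful distribution for some choice of state spaces.*

*Proof of part 1.* Call a hidden component of $S$ *quiet* if its boundary lies in $E$.

From any variable of a new block, one can reach $S$ by moving inside blocks and from parents to children. Such a path never enters $\mathrm{An}(E)$, so its first variable in $S$ lies in $S\setminus E$. This has two consequences.

- **(Q1)** If a parent of a new block lies in $E$, it belongs to a face of type (C1).
- **(Q2)** A quiet component contains no variable or parent of a new block. It is therefore also a hidden component of $E$, and it is met by the same faces in $\Sigma(E)$ as in $\Sigma(S)$.

Divide (1) for $S$ by (1) for $E$. The functions of $\mathrm{An}(E)$ that lie inside $E$ cancel, and so do the factors $Y_U$ of the quiet components. What remains in the numerator is covered by (C1) and (C2).

Consider a factor $Y_U$ remaining in the denominator. If $U$ meets $S$, it is covered by (C3). Otherwise $U$ lies in a hidden component $U'$ of $S$ that is not quiet, and $\partial U\subseteq\partial U'$ is covered by (C1). ∎

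### 3.2 Completeness for Free Graphs

Let $G$ be free. The idea is to vary a single one-variable function and examine the zeros and poles that result.

Fix a variable $u$ in a block $K$, and let $t$ be a positive function of $x_u$. For a configuration $y$ of any set of variables, put
$$\ell_y(t)=\mathbb E_P[t(X_u)\mid y].$$
This is a linear form in $t$ whose coefficients sum to one. Since $G$ is free, the distribution $P^t(x)=P(x)\,t(x_u)/\ell_{x_{\mathrm{pa}(K)}}(t)$ lies in $M(G)$. Whenever $S\supseteq\mathrm{pa}(K)$,
$$P^t_S(x)=P_S(x)\,\frac{\ell_x(t)}{\ell_{x_{\mathrm{pa}(K)}}(t)}. \tag{2}$$

We use two elementary facts.

First, the logarithms of distinct forms $\ell_i$ of this kind are linearly independent. Indeed, no two of the forms are proportional, so $\sum_i c_i\,d\ell_i/\ell_i$ has a pole along $\ell_i=0$ unless $c_i=0$.

Second, all quantities below are analytic in the parameters. So finitely many of them, none identically zero, are simultaneously nonzero for almost every $P$, as in Meek (1995). We write $\ell_y\equiv\ell_{y'}$ if the two forms agree for every $P\in M(G)$.

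The *margin* of a real function $m$ on a set $A$ is its sum over the variables outside $A$.

**Lemma 2.** *Let $G$ be free and $S\ne\emptyset$. If $\langle m,\log P_S\rangle=0$ for all $P\in M(G)$, then the margin of $m$ on every face of $\Lambda(S)$ is zero.*

*Proof.* We use induction on $|\mathrm{An}(S)\setminus S|$.

*Base case.* Let $S=\mathrm{An}(S)$, and take a block $K\subseteq S$ and a variable $u\in K$. We claim that $\ell_y\not\equiv\ell_{y'}$ for distinct configurations $y,y'$ of $\mathrm{pa}(K)$.

Choose a parent $p$ with $y_p\neq y'_p$, and a simple path from $p$ through $K$ to $u$. On its edges put transition matrices close to deterministic maps that keep the images of $y_p$ and $y'_p$ distinct. Make the other functions of $K$ constant. Then $X_u$ has different distributions given $y$ and given $y'$, which proves the claim.

For almost every $P$, the forms $\ell_y$ are thus pairwise distinct. They have positive coefficients, so they also differ from the coordinate forms $t(x_u)$. By (2),
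$$\sum_x m(x)\bigl[\log t(x_u)-\log\ell_{x_{\mathrm{pa}(K)}}(t)\bigr]=0\quad\text{for all }t.$$
Linear independence shows that the margin of $m$ on $\mathrm{pa}(K)$ is zero.

This holds for each $K\subseteq S$, so the normalization functions contribute nothing to $\langle m,\log P_S\rangle$. The remaining functions are arbitrary. Hence the margins on all terms inside $S$ vanish too.

*Inductive step.* Let $u\in\mathrm{An}(S)\setminus S$ lie in the hidden component $U$, and put $S'=S\cup\{u\}$. Then $\mathrm{An}(S')=\mathrm{An}(S)$, so the lemma holds for $S'$.

Every component of $U\setminus\{u\}$ is adjacent to $u$. Consequently the neighbors of $u$ in $\Lambda(S')$ are exactly $\partial U$. Also, $\Lambda(S)$ is generated by $\partial U$ and the faces of $\Lambda(S')$ that avoid $u$. We first prove two statements about configurations $x,x'$ of $S$.

**(D1)** *We have $\ell_x\equiv\ell_{x'}$ if and only if $x$ and $x'$ agree on $\partial U$.*

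If they agree there, use (1) for $S'$. Suppose they differ at $b\in\partial U$, and take two states $j\ne j'$ of $u$. The function $(\delta_x-\delta_{x'})\otimes(\delta_j-\delta_{j'})$ has a nonzero margin on the face $\{b,u\}$. By the lemma for $S'$, the odds of $j$ against $j'$ given $x$ and given $x'$ differ for some $P$.

**(D2)** *If $R\subset S$ and $\partial U\not\subseteq R$, then $\ell_x\not\equiv\ell_y$ for every configuration $y$ of $R$.*

Suppose $\ell_x\equiv\ell_y$, and choose $b\in\partial U\setminus R$. Exchanging $x_b$ with another state of $b$ maps $M(G)$ onto itself. It leaves $\ell_y$ unchanged and turns $\ell_x$ into $\ell_{x'}$, where $x'_b\ne x_b$. Then $\ell_x\equiv\ell_{x'}$, contradicting (D1).

Now choose $u$ in the first block $K$ that meets $\mathrm{An}(S)\setminus S$, so that $\mathrm{pa}(K)\subseteq S$. There is a path from $u$ to $S$ through $K$ and its descendants. Its first variable in $S$ lies in $\partial U\setminus\mathrm{pa}(K)$, so (D2) applies with $R=\mathrm{pa}(K)$. By (2),
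$$\sum_x m(x)\bigl[\log\ell_x(t)-\log\ell_{x_{\mathrm{pa}(K)}}(t)\bigr]=0\quad\text{for all }t.$$
Choose $P$ at which all forms that are not identically equal are distinct. Then (D1), (D2) and linear independence show that the margin of $m$ on $\partial U$ is zero.

Finally, fix a state $j$ of $u$. We have $\log P_{S'}(x,j)=\log P_S(x)+\log P(j|x)$, and the last term depends only on $x_{\partial U}$. Hence $\langle m\otimes\delta_j,\log P_{S'}\rangle=0$ for every $P$. By induction, $m$ has zero margin on each face of $\Lambda(S')$ that avoids $u$. ∎

With the lemma proved, (D1) and (D2) hold for every free graph, every $S$ and every $u\in\mathrm{An}(S)\setminus S$.

*Proof of Theorem 1, part 2.* By analyticity, it suffices to realize each nonempty generator $A$ of $\Lambda(S|E)$ as an interaction for one $P$. Let $m$ be an $A$-contrast on $S$. Its margin on $A$ is nonzero.

*Type (C1).* Here $\langle m,\log P_E\rangle=0$, because $A\not\subseteq E$. Lemma 2 supplies a $P$ with $\langle m,\log P_S\rangle\ne0$.

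*Type (C2).* By (Q1), we may assume $|A|\ge2$. Turn every variable of $\mathrm{An}(E)$ into a parentless singleton block. This gives a free graph whose model lies in $M(G)$. The new blocks still lie in $\mathrm{An}(S)$, so $A$ is still a face of $\Lambda(S)$. In this submodel $P_E$ is a product distribution, so $\langle m,\log P_E\rangle=0$. Lemma 2 applies again.

*Type (C3).* Let $A=\partial U$, where $U$ is a hidden component of $E$ that meets $S$. Let $K$ be the first block meeting $U$, and choose $u\in K\cap U$. Delete from $\Gamma_K$ all parents outside $E$, together with the faces containing them. The resulting graph is free, its model lies in $M(G)$, and it has $\mathrm{pa}(K)\subseteq E$.

No deleted face meets $U$, since a deleted parent in such a face would belong to $U$ and precede $K$. The faces meeting $U$ belong to $K$ or later blocks, and those blocks remain in $\mathrm{An}(E)$. So $U$ and $\partial U$ are unchanged.

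Suppose that $\langle m,\log P_S-\log P_E\rangle=0$ throughout this submodel. Then (2) gives
$$\sum_x m(x)\bigl[\log\ell_x(t)-\log\ell_{x_E}(t)\bigr]=0\quad\text{for all }t.$$
By (D1) for $E$, the forms $\ell_{x_E}$ with $m(x)\ne0$ are pairwise distinct for almost every $P$.

They also differ from all the forms $\ell_x$. If $u\in S$, the latter are coordinate forms. If $u\notin S$, walk from $u$ inside $U$ to the first variable of $S$. That variable is outside $E$ and on the boundary of the hidden component of $S$ containing $u$, so (D2) applies with $R=E$. The displayed identity therefore contradicts linear independence. ∎

### 3.3 Completeness for Constrained Normalization

*Proof of Theorem 1, part 3.* We build a free graph $\tilde G$ on binary variables, each located at a variable of $G$. Each block $K$ is replaced by four layers.

1. For every face $N\subseteq\mathrm{pa}(K)$, including $\emptyset$, take a copy $K^N=\{v^N:v\in K\}$. Its parents are the layer-4 variables $p^+$ for $p\in N$. Its complex is a copy of the restriction of $\Gamma_K$ to $K\cup N$.
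2. For every $v\in K$, take a variable $v^*$ with an arbitrary conditional given all the $v^N$.
3. For every $w\in K$, take a copy $K^w=\{v^w:v\in K\}$ with the single parent $w^*$. Its complex is a copy of the restriction of $\Gamma_K$ to $K$, together with the edge $\{w^*,w^w\}$.
4. For every $v\in K$, take a variable $v^+$ with an arbitrary conditional given all the $v^w$.

The variables $v^N,v^*,v^w,v^+$ are located at $v$. The graph $\tilde G$ is free, and every face introduced for $K$ projects to a face of $\Gamma_K$. Grouping the variables at each location therefore maps $M(\tilde G)$ into $M(G)$. Interactions project to interactions, because a function that omits a whole group omits each of its members.

Let $\tilde S$ be the set of variables located in $S$. Then $\mathrm{An}(\tilde S)$ projects into $\mathrm{An}(S)$. Conversely, each $v^+$ descends from all of layers 1–3 of its block. Working backwards from $S$, it follows that $\mathrm{An}(\tilde S)$ contains layers 1–3 of every block $K\subseteq\mathrm{An}(S)$, and the variables $p^+$ for its parents.

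A face $F\in\Gamma_K$ lifts to a face of $K^{F\setminus K}$. If $K\subseteq \mathrm{An}(S)$, each variable of this lift located at $v$ is joined to $v^*$ by a path in $\Sigma(\tilde S)$ that stays at $v$. So for a hidden component $U$ of $S$, the variables $v^*$ with $v\in U$ lie in one hidden component of $\tilde S$. The projection of its boundary contains $\partial U$.

The same statements hold for $E$. Hence each generator of type (C1), (C2) or (C3) in $G$ lies in the projection of a generator of the same type in $\tilde G$. By parts 1 and 2, grouping a distribution faithful to $\tilde G$ gives one faithful to $G$. ∎

## 4 COMPARING TWO FACTOR GRAPHS

### 4.1 Inclusion

Let $G$ and $H$ be graphs on $V$. Take any ordering $L_1,\dots,L_r$ of the blocks of $H$, and put $S_i=L_1\cup\dots\cup L_i$.

**Theorem 2.** *The following are equivalent.*

- *(a) $M(G)\subseteq M(H)$ for every choice of state spaces.*
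- *(b) $\Lambda_G(S_i|S_{i-1})\subseteq\Gamma^H_{L_i}$ for every $i$.*
- *(c) $H$ can be obtained from $G$ by relaxations and splits.*

*Condition (b) can be checked in polynomial time. If it fails, no distribution faithful to $G$ lies in $M(H)$. In particular, if $G$ is free and (b) fails, then for any fixed state spaces almost no member of $M(G)$ lies in $M(H)$.*

*Proof.* A distribution lies in $M(H)$ exactly when each $P(x_{L_i}|x_{S_{i-1}})$ factorizes over $\Gamma^H_{L_i}$. Theorem 1 thus gives (a)⇔(b) and the statements about faithful distributions. Checking (b) requires finding connected components and comparing polynomially many generators. Section 2.2 gives (c)⇒(a).

Assume (b). With ancestors and hidden components computed in $G$, define a graph $G_i$ with three kinds of block:

- the blocks $L_1,\dots,L_i$, with their complexes in $H$;
- each hidden component $U$ of $S_i$, with parents $\partial U$ and the complex generated by $\partial U$ and the faces of $\Sigma(S_i)$ that meet $U$;
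- the blocks of $G$ outside $\mathrm{An}(S_i)$, unchanged.

Then $G_0=G$ and $G_r=H$. Fix $i\ge1$, and write $E=S_{i-1}$, $S=S_i$ and $L=L_i$.

If a hidden component of $S$ is not quiet, its boundary is a term owned by $L$, by (C1) and (b). Merge all these components into $L$. This turns $G_i$ into a graph $G_i'$ with a block $W\supseteq L$. We claim that $G_i'$ is a relaxation of $G_{i-1}$, which proves (c).

The blocks inside $E$ or outside $\mathrm{An}(S)$ are common to both graphs. By (Q2), so are the quiet components. Every other block of $G_{i-1}$ lies in $W$. It is either a new block or a hidden component of $E$, and we check that its generators lie in $\Gamma_W$.

- Suppose a face of $\Sigma(S)$ meets $W$. Either it meets a merged component, and so belongs to that component's complex, or it lies in $S$ and meets $L$, and so has type (C1).
- A face of a new block that avoids $W$ lies in $E$, by (Q2). It has type (C2).
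- Let $U\subseteq W$ be a hidden component of $E$. If $U$ meets $L$, then $\partial U$ has type (C3). Otherwise $U$ lies in a merged component $U'$, and $\partial U\subseteq\partial U'$.

By (b), all these faces belong to $\Gamma_W$. ∎

### 4.2 Equivalence

Call two graphs *equivalent* if their models agree for every choice of state spaces.

**Theorem 3.** *Two graphs $G$ and $H$ are equivalent if and only if $\mathrm{red}(G)=\mathrm{red}(H)$. This can be checked in polynomial time. If both are free, they are equivalent as soon as their models agree for one choice of state spaces.*

*Proof.* Lemma 1 gives sufficiency, and at most $|V|$ merges compute each reduced graph. The last statement follows from Theorem 2.

Suppose $G$ and $H$ are equivalent. By Theorem 2, they are joined by relaxations and splits. Models only grow along this sequence, so they are all equal. It therefore suffices to show that an equivalent relaxation $H$ of a graph $G$ arises from $G$ by merges.

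Order the blocks of $G$ so as to refine an ordering of the blocks of $H$. Let a block $L$ of $H$ consist of $K_1,\dots,K_s$, in that order. Let $E_0$ be the union of the blocks before $L$, and put $E_i=E_0\cup K_1\cup\dots\cup K_i$. Applying Theorem 2 to $M(H)\subseteq M(G)$ gives
$$\Lambda_H(E_i|E_{i-1})\subseteq\Gamma_{K_i}. \tag{3}$$

A face of $\Gamma_L$ that avoids $L$ lies in $\Gamma_{K_1}$, by (C2). Any other face lies in $\Gamma_{K_i}$ for the last $K_i$ that it meets, by (C1). Hence $\Gamma_L=\bigcup_i\Gamma_{K_i}$.

For $i\ge2$, let $U$ be the hidden component of $E_{i-1}$ in $H$ that contains $K_i$. Then $\mathrm{pa}(K_i)\subseteq\partial U$. By (C3) and (3), $\partial U\in\Gamma_{K_i}$. Since $\partial U$ avoids $K_i$, we get $\partial U=\mathrm{pa}(K_i)$.

Because $L$ is connected, $\partial U$ meets $L$. Let $K_j$ be the last block that it meets. Then $U$ is also a hidden component of $E_j$, so $\partial U\in\Gamma_{K_j}$ by (C1) and (3). Thus $K_i$ is loose, with its parent set owned by $K_j$. Merging $K_2,\dots,K_s$ produces $L$. ∎

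**Corollary 1.** *All graphs to which a distribution is faithful have the same reduced graph. If $G$ is free, then for any state spaces and almost every $P\in M(G)$, the model $M(G)$ is contained in every extended factor graph model that contains $P$. So among free graphs, $P$ determines $\mathrm{red}(G)$.*

*Proof.* If $P$ is faithful to $G$ and lies in $M(H)$, Theorem 2 gives inclusion for all state spaces. Apply this in both directions for the first claim, and use Theorems 1 and 3. ∎

### 4.3 Adding One Term at a Time

A free graph is determined by its terms and their heads. *Adding a term* means passing to a free graph that keeps these and has exactly one more term. The next result is the counterpart of the theorems of Chickering (2002) and Peña, Sonntag and Nielsen (2014). Like the latter, we work along an ordering of the larger graph.

**Theorem 4.** *Let $G$ and $H$ be free, with $M(G)\subseteq M(H)$. Then $H$ can be reached from $G$, through free graphs, by merges, splits and additions of single terms.*

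*Proof.* All graphs in the proof of Theorem 2 are free when $G$ and $H$ are. So we may assume that $H$ is a relaxation of $G$.

Inside a block $L$ of $H$, call a block of $G$ *initial* if it has no parent in $L$. Order the blocks of $G$ to refine an ordering of $H$, with the initial blocks first within each $L$. Call a term of $H$ *ready* if its head is covered by initial blocks. A ready term that is also a term of $G$ has the same head in both graphs.

Suppose some ready term is not a term of $G$. Take a minimal one, $A$, with owner $L$. Its proper subsets that meet $L$ are ready, so they are terms of $G$. Replace the initial blocks of $L$ that meet $A$ by their union. Give it the complex generated by their complexes, by $A$, and by the resulting parent set. This adds the single term $A$. The new parent set lies in $\mathrm{pa}(L)\in\Gamma_L$, so $H$ is still a relaxation.

Otherwise, suppose some $L$ contains a block that is not initial, and let $K$ be the first. Then $\mathrm{pa}(K)\in\Gamma_K\subseteq\Gamma_L$ is a ready term, and so a term of $G$. Merge $K$. Again $H$ is still a relaxation.

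These steps never remove a term or increase the number of blocks, and each adds a term or removes a block. When neither applies, all blocks are initial and $G=H$. ∎

It follows that greedy deletion cannot get stuck. Let $P$ be faithful to a free graph $G$, and let $P\in M(H)$ for a free graph $H$ not equivalent to $G$. Then some graph equivalent to $H$ has a term that can be deleted while keeping $P$ in the model. To find it, undo the last addition in Theorem 4.

### 4.4 Constrained Graphs on Fixed State Spaces

Theorem 2 lets the state spaces vary when $G$ is not free. The problem changes if they are fixed.

**Proposition 1.** *For binary variables and graphs that need not be free, deciding whether $M(G)\subseteq M(H)$ is coNP-hard.*

*Proof.* Take a CNF formula with clause set $C$, where $|C|\ge2$ and no clause contains opposite literals. Let $A_i^\sigma$ be the set of clauses satisfied by giving the $i$th Boolean variable the value $\sigma\in\{0,1\}$.

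In $G$, each clause is a parentless variable. For each $i$ there is a variable $z_i$ with functions $f$ on $A_i^0\cup\{z_i\}$ and $g$ on $A_i^1\cup\{z_i\}$, and no normalization function. A final variable $w$ has an arbitrary conditional given all the $z_i$.

View $f$ and $g$ as matrices with two columns. Normalization says that $fg^{\mathsf T}$ is the all-ones matrix, so one of them has rank one. Normalization then forces its rows to be equal. Thus $M(G)$ is the union, over assignments $\sigma$, of the models of the ordinary BNs $G_\sigma$ in which $z_i$ has parents $A_i^{\sigma_i}$.

In $H$, the clauses are again parentless. Next comes $w$, whose faces are all proper subsets of $C\cup\{w\}$. Last comes one block of all the $z_i$, with an arbitrary conditional given everything else.

In $G_\sigma$, the $z_i$ form one hidden component of $C\cup\{w\}$, with boundary $\{w\}\cup\bigcup_iA_i^{\sigma_i}$. By Theorem 2, $M(G_\sigma)\subseteq M(H)$ exactly when $\sigma$ leaves a clause unsatisfied. So $M(G)\subseteq M(H)$ exactly when the formula is unsatisfiable. ∎

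## 5 BEYOND MARKOV EQUIVALENCE

A *factorized BN* is a free graph whose blocks are single variables. Its two-element terms are the edges of its skeleton. A v-structure is a pair of parents of one variable that is not a term. More generally, call $(A,v)$ an *immorality* if $A$ is a nonempty set of parents of $v$ that is not a term.

**Theorem 5.** *For any fixed state spaces, two factorized BNs have the same model if and only if they have the same terms and the same immoralities. If no variable has more than $k$ parents, the terms and immoralities can be read from the marginals of a faithful distribution on at most $2k+1$ variables.*

*Proof.* We first express terms and immoralities through the complexes $\Lambda(S)$, which the model determines by Theorem 1.

A term $A$ lies in $\Lambda(S)$ for every $S\supseteq A$. Now let $A$ be a nonempty set that is not a term, let $w$ be its last variable, and put $S_A=A\cup\mathrm{pa}(w)$. The faces of $\Lambda(S_A)$ containing $w$ are exactly the terms owned by $w$. Hence $A\notin\Lambda(S_A)$. So the terms are the nonempty sets that lie in $\Lambda(S)$ for all their supersets $S$.

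Next, let $A$ be a nonempty set that is not a term, and let $v\notin A$ be joined in the skeleton to every member of $A$. If $A\subseteq\mathrm{pa}(v)$, then $A\in\Lambda(S)$ for every $S\supseteq A\cup\{v\}$. If not, then $v$ precedes some member of $A$, so it is a parent of $w$. Thus $v\in S_A$, while $A\notin\Lambda(S_A)$. This identifies the immoralities. Only sets with $|A|\le k+1$ matter, and then $|S_A|\le2k+1$.

For sufficiency, let $G$ and $H$ have the same terms and immoralities, and use induction on $|V|$. Let $v$ be a sink of $H$, with parent set $N$. If $v$ is also a sink of $G$, its complexes in the two graphs agree. Delete it and apply the induction hypothesis.

Otherwise, $N$ is a term, since an immorality $(N,v)$ would make $v$ a sink of $G$. In $G$, let $v=c_0$ have parent set $W$ and children $c_1,\dots,c_s$, in order. Then $N=W\cup\{c_1,\dots,c_s\}$.

For $i\ge1$, the set $\mathrm{pa}_G(c_i)$ is a term, since otherwise $v$ would be a parent of $c_i$ in $H$. Every term containing $v$ lies in $N\cup\{v\}$. Hence
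$$\mathrm{pa}_G(c_i)\subseteq W\cup\{c_0,\dots,c_{i-1}\}.$$
Equality holds for $i=s$, because $c_s$ owns the term $N$ and has $v$ as a parent. If it holds for $i$, then $c_{i-1}$ owns the term $\mathrm{pa}_G(c_i)$, so it holds for $i-1$.

Thus $c_0,\dots,c_s$ merge into one block with parents $W$. Its complex is generated by $N$ and the terms containing $v$.

Now form $G'$ from $G$ as follows. Give each $c_i$ with $i\ge1$ an arbitrary conditional given $W\cup\{c_1,\dots,c_{i-1}\}$, and give $v$ its parents and complex from $H$. Merging $c_2,\dots,c_s$ and $v$ in $G'$ produces the same block as before. So $G'$ is equivalent to $G$, and by the first part of the proof it has the same terms and immoralities. Since $v$ is a sink of $G'$, the previous case applies. ∎

A sigmoid belief network, or a softmax network when variables have more states, has one function for each edge. Its terms are its vertices and edges, so every set of three or more parents of a variable gives an immorality. Theorem 5 and Corollary 1 yield the following.

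**Corollary 2.** *Two fully observed sigmoid or softmax networks have the same model if and only if:*

- *they have the same skeleton and v-structures; and*
- *every variable with at least three parents in one has the same parents in the other.*

*For almost all weights and biases, the distribution determines these features.*

In a fully connected network, only the first three variables can be permuted. This gives the count stated in the introduction.

The rule also gives conclusions when some variables are never observed. The following is a higher-order analogue of the independence-based rules of Claassen and Heskes (2011).

**Corollary 3.** *Let $P$ be faithful to $G$, and let $A\subseteq S$ and $v\notin S$.*

- *If $A$ is an interaction of $P_{S\cup\{v\}}$ but not of $P_S$, then $v\notin\mathrm{An}(S)$.*
- *If $A$ is an interaction of $P_S$ but not of $P_{S\cup\{v\}}$, then $v\in\mathrm{An}(S)$.*

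*Proof.* If $v\in\mathrm{An}(S)$, each face of $\Lambda(S\cup\{v\})$ that avoids $v$ lies in $\Lambda(S)$, as noted in the proof of Lemma 2. If $v\notin\mathrm{An}(S)$, each hidden component of $S$ lies in a hidden component of $S\cup\{v\}$. Together with $\Sigma(S)\subseteq\Sigma(S\cup\{v\})$, this gives $\Lambda(S)\subseteq\Lambda(S\cup\{v\})$. ∎

## 6 CONCLUSIONS

For positive discrete distributions and acyclically ordered blocks, the reduced graph is exactly what an extended factor graph says about its distributions, across all state spaces. For free graphs, it is also what a typical distribution reveals on any fixed state spaces. In a factorized BN, a set of parents that is not a term orients edges in the same way as a v-structure. Directions can therefore be identified even when there is no conditional independence to test.

Our identifiability results concern exact distributions and give no bound on sample size. We have also left open the equivalence of marginal models with hidden variables.

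## References

Asmussen, S. and Edwards, D. 1983. Collapsibility and response variables in contingency tables. *Biometrika*, 70:567–578.

Chickering, D. M. 2002. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

Claassen, T. and Heskes, T. 2011. A logical characterization of constraint-based causal discovery. In *Uncertainty in Artificial Intelligence*.

Frey, B. J. 2003. Extending factor graphs so as to unify directed and undirected graphical models. In *Uncertainty in Artificial Intelligence*. arXiv:1212.2486.

Frydenberg, M. 1990. The chain graph Markov property. *Scandinavian Journal of Statistics*, 17:333–353.

Goodman, L. A. 1973. The analysis of multidimensional contingency tables when some variables are posterior to others: A modified path analysis approach. *Biometrika*, 60:179–192.

Heckerman, D. 1998. A tutorial on learning with Bayesian networks. In Jordan, M. I., editor, *Learning in Graphical Models*. Kluwer.

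Hemmecke, R., Lindner, S., and Studený, M. 2012. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 53:1336–1349.

Janzing, D., Sun, X., and Schölkopf, B. 2009. Distinguishing cause and effect via second order exponential models. arXiv:0910.5561.

Javidian, M. A., Lu, L., Valtorta, M., and Wang, Z. 2018. On a hypergraph probabilistic graphical model. arXiv:1811.08372.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence*.

Mishra, S. and Mitra, U. 2026. On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942.

Neal, R. M. 1992. Connectionist learning of belief networks. *Artificial Intelligence*, 56:71–113.

Peña, J. M., Sonntag, D., and Nielsen, J. D. 2014. An inclusion optimal algorithm for chain graph structure learning. In *Artificial Intelligence and Statistics*.

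Studený, M., Roverato, A., and Štěpánová, Š. 2009. Two operations of merging and splitting components in a chain graph. *Kybernetika*, 45:208–248.

Verma, T. and Pearl, J. 1990. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*.
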